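# Sharp Identifiability and Minimax Regret for Interaction-Grounded Learning in Contextual Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Interaction-Grounded Learning (IGL) in contextual episodic Markov Decision Processes (MDPs), where a binary reward is hidden behind context-dependent feedback. Zhang et al. (2026) obtained $\tilde O(T^{3/4})$ regret when each terminal state has either a known constant reward or a sparse reward vector with a well-separated best action. We replace this assumption by an arbitrary set $\mathcal R$ of admissible reward vectors and give one algorithm that attains the optimal regret exponent, down to $1/2$, for every $\mathcal R$. Sublinear regret is possible exactly when the closure of $\mathcal R$ contains no two distinct vectors that are both constant or that sum to the all-one vector.

Over the full parameter range of the earlier assumption, the minimax regret is $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. The setting of Zhang et al. lies strictly inside the first regime, for which we also prove a lower bound in the numbers of states, actions and hypotheses. Under weaker assumptions, every exponent in $(1/2,1)$ occurs. Our upper bounds allow adversarial contexts and extend to context-dependent transitions.

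## 1 Introduction

A conversational agent seldom learns the score of its answer. It sees a reaction, and the same reaction can mean different things for different users. Interaction-Grounded Learning (Xie et al., 2021) models this through a latent reward that the learner must infer from the way feedback varies with its actions.

Zhang et al. (2026) brought IGL with personalized feedback to multi-step problems. They proved an $\tilde O(T^{3/4})$ regret bound and left open both the minimax rate and the case of context-dependent dynamics. Their theorem requires every terminal state to be of one of two kinds. At a *homogeneous* state, all actions have the same known mean reward $c$. At a *heterogeneous* state, the average reward over actions is at most $\mu<1/2$ and the best reward is at least $\theta>\mu/(1-\mu)$.

This excludes every state at which the actions differ only slightly. Such states cost little in a bandit problem. In an MDP, however, the learner must also decide which state to reach. It therefore needs the reward *level* of each state, which feedback reveals only through the contrast between actions. This leads to our question:

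> *Which assumptions on the rewards make IGL in contextual MDPs learnable, and what is the optimal regret under each of them?*

### 1.1 Our Contribution

We assume only that the vector of mean rewards at each terminal state lies in a known set $\mathcal R\subseteq[0,1]^K$. Below, $S$ and $K$ count states and actions, and $d$ is the log-size of the hypothesis class.

**A regret bound for every $\mathcal R$.** Section 3 defines a finite-dimensional quantity $\Lambda(\varepsilon)$, the *grounding modulus* of $\mathcal R$. Theorem 4.1 gives regret
$$\tilde O\big(\varepsilon T+\sqrt{\Lambda(\varepsilon)SKTd}+S\sqrt{KT}\big)$$
against adversarial contexts, with a variant for context-dependent transitions.

**A matching characterization.** Theorem 5.2 gives a necessary and sufficient condition on $\mathcal R$ for sublinear regret, and one for each exponent in $(1/2,1)$. All these exponents occur (Corollary 5.4). For the two-kinds assumption with its side conditions removed, Corollary 5.3 gives:

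| Parameters | Zhang et al. (2026) | Minimax regret |
|---|---|---|
| $\mu<\frac12$, $\theta>\frac{\mu}{1-\mu}$ | $\tilde O(T^{3/4})$ | $\tilde\Theta(\sqrt T)$ |
| $\mu<\frac12$, $\mu<\theta\le\frac{\mu}{1-\mu}$ | not covered | $\tilde\Theta(\sqrt T)$ |
| $\theta=\mu=c<\frac12$ | not covered | $\Theta(T^{2/3})$ |
| all other cases | not covered | $\Theta(T)$ |

**Dependence on the other parameters.** In the first two rows, our leading term is $\big(\frac1{\theta-\mu}+\frac1{1/2-\mu}\big)\sqrt{SKTd}$. Theorem 5.5 shows that $\sqrt{SKTd}/(\theta-\mu)$ is necessary, up to logarithms, when $\theta-c$ is at least a positive constant.

The algorithm runs in time polynomial in the sizes of the function classes. Unlike that of Zhang et al. (2026), it is not a reduction to regression oracles.

### 1.2 Related Works

**Interaction-Grounded Learning.** Xie et al. (2021, 2022) and Hu et al. (2024) study feedback that is conditionally independent of the context. Maghakian et al. (2023) introduced personalized feedback, and Zhang et al. (2024) proved $\tilde O(T^{2/3})$ regret for its single-step version. The closest work is Zhang et al. (2026). The two obstructions in our characterization were already recognized: Xie et al. (2021) noted the symmetry between rewards $0$ and $1$, and Zhang et al. (2026) argued that $c$ must be known. We show that, after taking the closure, there are no others.

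**Contextual Bandits and MDPs.** Our planner is the log-barrier program of Levy et al. (2023), which extends inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Planning with lower confidence bounds on the transitions follows Jin et al. (2023). Theorem 5.5 uses independent blocks of contexts in the manner of Agarwal et al. (2012) and a tree of states as in Domingues et al. (2021). Rewards are observed in all these works.

**Composite Testing and Robust Decision Making.** Tests between convex sets of distributions go back to Le Cam (1973) and Birgé (1983). We use the convex-programming form of Goldenshluger et al. (2015). Wu et al. (2023) aggregate such tests by an online multiplicative update, and Appel and Kosoy (2025) use a wealth-conserving betting market. Sections 3.2 and 3.3 adapt these tools. Our modulus is in the spirit of Donoho and Liu (1991) and of decision-estimation coefficients (Foster et al., 2021; Chen and Rakhlin, 2025; Liu et al., 2025). What is new is that an explicit two-point quantity at a single state controls the regret of IGL in the whole MDP.

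## 2 Preliminaries

The MDP has $K\ge2$ actions and $S$ states. The states form layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, and the unknown kernel $\mathcal P$ moves from each layer to the next. Except in Theorem 4.1(b), $\mathcal P$ does not depend on the context.

**Learning Protocol.** In episode $t\in[T]$ the learner sees a context $x_t$, which an adversary may choose from the past. It runs a Markov policy $\pi_t$ and ends at a state $s_{t,H}$ with an action $a_{t,H}$. A reward $r_t\sim\mathrm{Ber}(f^\star(x_t,s_{t,H},a_{t,H}))$ is drawn and stays hidden. The learner sees its trajectory and a feedback signal $y_t$.

**Feedback Structure and Realizability.** We keep the first two assumptions of Zhang et al. (2026).

**Assumption 2.1 (Conditional independence).** Given the earlier episodes, $x_t$, $s_{t,H}$ and $r_t$, the feedback $y_t$ is independent of the rest of the trajectory, including $a_{t,H}$.

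**Assumption 2.2 (Realizability).** The learner has finite classes $\mathcal F$ of $[0,1]$-valued reward functions and $\Phi$ of $\{0,1\}$-valued decoders. We have $f^\star\in\mathcal F$, and some $\phi^\star\in\Phi$ satisfies $\phi^\star(x_t,y_t,s_{t,H})=r_t$ for all $t$.

The class $\Phi$ may be a product over states, as in their paper, but need not be. We take $|\mathcal F|\ge2$ and put $d=\log(|\mathcal F||\Phi|)$.

**Identifiability for States.** A *profile* is a vector $u\in[0,1]^K$. Its mean is $\bar u$, its spread is $\mathrm{sp}(u)=\max u-\min u$, and its gaps are $g_a(u)=\max u-u_a$.

**Assumption 2.3.** For a known set $\mathcal R$ of profiles, $f^\star(x,s,\cdot)\in\mathcal R$ for all $x$ and all $s\in\mathcal S_H$.

The identifiability assumption of Zhang et al. (2026) is the special case
$$\mathcal R(\theta,\mu,c)=\{u:\bar u\le\mu,\ \max u\ge\theta\}\cup\{c\mathbf 1\},$$
with $\mu=M/K$ in their notation, subject to $\mu<1/2$ and $\theta>\mu/(1-\mu)$. We write $\rho=\theta-\mu$ and $\zeta=1/2-\mu$.

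**Goal.** Let $V^\pi(x)$ be the expected reward of $\pi$ in context $x$, and let $V^\star(x)=\max_\pi V^\pi(x)$. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(V^\star(x_t)-V^{\pi_t}(x_t)\big).$$
For i.i.d. contexts this is the regret of Zhang et al. (2026).

**Other Notations.** The squared Hellinger distance is $D^2(P,P')=\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2$. We use the standard bounds $\mathrm{TV}\le D$, $D^2\le\mathrm{KL}$ and $D^2\le\sum_z(P(z)-P'(z))^2/P(z)$.

## 3 Reward Learning by Pairwise Tests

We keep a distribution over hypotheses $\psi=(f,\phi)\in\mathcal F\times\Phi$ and never commit to a decoder. We first quantify how well two profiles can be told apart, then build a test that achieves this, and finally combine the tests. Proofs are in Appendix A.

### 3.1 Step 1: The Grounding Modulus

Applying two decoders to one feedback signal gives a pair of bits. Let $\mathcal C_1(u)$ be the set of families $P=(P_a)_{a\in[K]}$ of distributions on $\{0,1\}^2$ of the form
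$$P_a=u_aQ_1+(1-u_a)Q_0,$$
where $Q_i$ is a distribution on the pairs whose *first* bit is $i$. Define $\mathcal C_2(v)$ in the same way using the *second* bit. Both sets are convex and compact. If the first decoder is $\phi^\star$ and the true profile is $u$, Assumptions 2.1 and 2.2 place the law of the pair in $\mathcal C_1(u)$.

For weights $w\in[0,\infty)^K$, define
$$I_w(u,v)=\min_{P\in\mathcal C_1(u),\,P'\in\mathcal C_2(v)}\ \sum_aw_aD^2(P_a,P'_a).$$
This is symmetric in $(u,v)$, and it is nondecreasing and positively homogeneous in $w$. Next, put
$$\Delta_a(u,v)=|\max u-\max v|+g_a(u)+g_a(v),\qquad\Delta(u,v)=\min_a\Delta_a(u,v).$$
Here $\Delta_a$ is the cost of trying action $a$ while undecided between $u$ and $v$, and $\Delta$ is the loss per episode from confusing them. If the larger of the two maxima is attained at action $k$, then
$$\Delta\le\Delta_k=|u_k-v_k|\le1.\tag{1}$$
When $\Delta>0$, let $I(u,v)=I_w(u,v)$ with $w_a=1/\Delta_a$. This measures information per unit of regret. The **grounding modulus** of $\mathcal R$ is
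$$\Lambda(\varepsilon)=\max\Big\{1,\ \sup_{u,v\in\mathcal R:\ \Delta(u,v)>\varepsilon}\frac{\Delta(u,v)}{I(u,v)}\Big\}\in[1,\infty],\qquad\varepsilon\ge0.$$

All our lower bounds on $I_w$ come from the following lemma.

**Lemma 3.1.** *Let $P\in\mathcal C_1(u)$, $P'\in\mathcal C_2(v)$ and $D_a=D(P_a,P'_a)$.*

*(i) For all $a,b$, we have $\big||u_a-u_b|-|v_a-v_b|\big|\le D_a+D_b$.*

*(ii) If $\mathrm{sp}(u)>0$, there are $\tilde v\in\{v,\mathbf 1-v\}$ and $m_0,m_1\ge0$ such that*
$$m_0+m_1\le\frac{8\sum_aD_a^2}{\mathrm{sp}(u)^2},\qquad\big|\tilde v_k-(1-m_1)u_k-m_0(1-u_k)\big|\le D_k\quad\text{for all }k.$$

Thus absolute differences between actions are always visible. The level of a profile is visible up to reversal, with an error that grows as the spread shrinks.

### 3.2 Step 2: Testing Two Hypotheses

The next lemma is a variant of Theorem 2.1 of Goldenshluger et al. (2015) that permits zero probabilities.

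**Lemma 3.2.** *For all profiles $u,v$ and every probability vector $w$, a convex program in $4K$ variables yields $\lambda_{u,v,w}:[K]\times\{0,1\}^2\to\mathbb R$ such that, for all $P\in\mathcal C_1(u)$ and $P'\in\mathcal C_2(v)$,*
$$\max\Big\{\mathbb E_{a\sim w,\,z\sim P_a}e^{-\lambda_{u,v,w}(a,z)},\ \mathbb E_{a\sim w,\,z\sim P'_a}e^{\lambda_{u,v,w}(a,z)}\Big\}\le1-\tfrac14I_w(u,v).$$

### 3.3 Step 3: Aggregating the Tests

Fix an order on the hypotheses, and let $\nu'_1$ be uniform. On seeing $x_t$, obtain $\nu_t$ by conditioning $\nu'_t$ on the event that $f(x_t,s,\cdot)\in\mathcal R$ for all $s\in\mathcal S_H$.

Suppose the episode ends at $(s,a)$. For $\psi=(f,\phi)$ preceding $\psi'=(f',\phi')$, set
$$\lambda_t(\psi,\psi')=\lambda_{f(x_t,s,\cdot),\,f'(x_t,s,\cdot),\,\pi_t(\cdot|s)}\big(a,\phi(x_t,y_t,s),\phi'(x_t,y_t,s)\big).$$
Extend $\lambda_t$ antisymmetrically to all pairs, and update
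$$\nu'_{t+1}(\psi)=\nu_t(\psi)\sum_{\psi'}\nu_t(\psi')\frac{2}{1+e^{-\lambda_t(\psi,\psi')}}.\tag{2}$$
We measure the estimation error at a terminal state $s$ by
$$\bar I_t(s)=\mathbb E_{(f,\phi)\sim\nu_t}\,I_{\pi_t(\cdot|s)}\big(f^\star(x_t,s,\cdot),f(x_t,s,\cdot)\big).$$

**Lemma 3.3.** *Each $\nu'_t$ is a probability distribution, and $\mathbb E\sum_t\bar I_t(s_{t,H})\le8d$ for any adaptive choice of the policies.*

## 4 Online Policy Learning

Let $n=N_t(s,a)$ count the visits to $(s,a)$ before episode $t$, and let $\bar P_t$ be the empirical kernel. With $\iota=\log(2S^2KT^2)$, define
$$\hat P_t(s'|s,a)=\Big(\sqrt{\bar P_t(s'|s,a)}-\sqrt{\iota/n}\Big)_+^2,\tag{3}$$
and set $\hat P_t(\cdot|s,a)=0$ if $n=0$. The rows of $\hat P_t$ may sum to less than one. The occupancy measures of Markov policies under $\hat P_t$ form the polytope
$$\mathcal Q_t=\Big\{q\ge0:\ q(s_1)=1,\ \ q(s')=\sum_{s,a}q(s,a)\hat P_t(s'|s,a)\text{ for }s'\ne s_1\Big\},$$
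where $q(s)=\sum_aq(s,a)$. Call $s$ *reachable* if $q(s)>0$ for some $q\in\mathcal Q_t$. For a reward table $f$, let
$$\mathcal L(q;f)=\sum_{s\in\mathcal S_H}\sum_aq(s,a)(1-f(s,a)).$$
Mass that disappears before the last layer incurs no loss, so the planner is optimistic about the transitions.

> **Algorithm 1.** Input: $\mathcal F$, $\Phi$, $\mathcal R$ and $\gamma>0$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$, form $\nu_t$, and set $\hat f_t=\mathbb E_{(f,\phi)\sim\nu_t}f(x_t,\cdot,\cdot)$.
> 2. Form $\hat P_t$ by (3).
> 3. Let $\hat q_t$ minimize $\mathcal L(q;\hat f_t)-\frac1\gamma\sum_{s\text{ reachable}}\sum_a\log q(s,a)$ over $\mathcal Q_t$.
> 4. Play $\pi_t(a|s)=\hat q_t(s,a)/\hat q_t(s)$, acting uniformly at unreachable states.
> 5. Observe $y_t$ and apply (2).

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and fix $\varepsilon\ge0$ with $\Lambda=\Lambda(\varepsilon)<\infty$.*

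*(a) With $\gamma=\sqrt{SKT/(\Lambda d)}$, Algorithm 1 satisfies*
$$\mathrm{Reg}=O\Big(\varepsilon T+\sqrt{\Lambda SKTd}+S\sqrt{KT\iota}\Big).$$

*(b) Let $\mathcal P$ depend on the context. Suppose an oracle, given $x_t$, returns a layered stochastic kernel $\hat P_t$ with*
$$\mathbb E\sum_t\sum_{h<H}\log\frac{\mathcal P(s_{t,h+1}|x_t,s_{t,h},a_{t,h})}{\hat P_t(s_{t,h+1}|s_{t,h},a_{t,h})}\le R_{\log}.$$
*Using this kernel in line 2, with $\gamma=\sqrt{SKT/(\Lambda d+HR_{\log})}$, gives*
$$\mathrm{Reg}=O\Big(\varepsilon T+\sqrt{SKT(\Lambda d+HR_{\log})}\Big).$$

*The hidden constants are universal.*

If the true kernel lies in a known class of size $N$, one Bayesian mixture per layer gives $R_{\log}=H\log N$.

**Corollary 4.2.** *If $\mathcal R=\mathcal R(\theta,\mu,c)$ with $\mu<\min\{\theta,1/2\}$, then $\Lambda(0)=O(\rho^{-2}+\zeta^{-2})$. Hence*
$$\mathrm{Reg}=O\Big(\big(\rho^{-1}+\zeta^{-1}\big)\sqrt{SKTd}+S\sqrt{KT\iota}\Big).$$

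For comparison, Theorem 4.3 of Zhang et al. (2026) gives
$$\tilde O\Big(T^{3/4}S^{1/2}K^{1/4}H^{1/4}L^{1/2}+\sqrt{TSKH\,\mathrm{Reg}_{\mathsf{Sq}}}\Big),\qquad L=\frac{4K(1-\mu)}{\rho}+\frac{2K}{\theta/\mu-1/(1-\mu)},$$
where $\mathrm{Reg}_{\mathsf{Sq}}$ is the regret of their regression oracle. In their parameter range, the two terms of $L$ are at least $2K/\rho$ and $K\mu(1-\mu)/\zeta$. So $\rho^{-1}+\zeta^{-1}=O(L/K)$, and our leading term is $O(L\sqrt{STd/K})$. We also do not need i.i.d. contexts, or their assumption that a surrogate reward function belongs to $\mathcal F$.

The proofs are in Appendix B. The main difficulty is that feedback from a single action says nothing about its reward, and the other actions must be played rarely. We therefore tolerate an estimation error of half the gap at each action. Whenever the remaining error matters for planning, the log barrier already explores each action in the proportion that defines $I(u,v)$.

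## 5 Minimax Regret

Fix $K$ and any $N_0\ge4$. Let $\mathfrak R_T(\mathcal R)$ be the supremum, over state spaces and classes with $S\le N_0$ and $|\mathcal F||\Phi|\le N_0$, of the minimax regret under Assumptions 2.1–2.3. The results below hold for both i.i.d. and adversarial contexts. Constants in statements about $\mathfrak R_T$ may depend on $\mathcal R$, $K$ and $N_0$. Proofs are in Appendix C.

**Lemma 5.1.** *For $u,v\in\mathcal R$ with $\Delta(u,v)>0$,*
$$\mathfrak R_T(\mathcal R)\ge\tfrac1{64}\min\{T\Delta(u,v),\,1/I(u,v)\}.$$
*This holds with one context, $H=2$, known transitions and a product decoder class.*

Call two distinct profiles *confusable* if both are constant or if they sum to $\mathbf 1$.

**Theorem 5.2.** *Let $\mathcal R\subseteq[0,1]^K$ be nonempty.*

*(a) If the closure of $\mathcal R$ contains no confusable pair, then $\mathfrak R_T(\mathcal R)=o(T)$. Otherwise $\mathfrak R_T(\mathcal R)=\Theta(T)$.*

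*(b) For $p>1$, we have $\mathfrak R_T(\mathcal R)=O(T^{p/(p+1)})$ if and only if*
$$\inf_{u,v\in\mathcal R:\ \Delta(u,v)>0}\frac{I(u,v)}{\Delta(u,v)^p}>0.\tag{4}$$
*For $p=1$, condition (4) is necessary for $O(\sqrt T)$ and sufficient for $O(\sqrt{T\log T})$.*

*Algorithm 1 attains all these upper bounds.*

We now apply this to the two-kinds assumption. We take $\theta<K\mu$, since otherwise the heterogeneous profiles are absent or reduce to the $K$ vectors with a single nonzero entry $\theta$.

**Corollary 5.3.** *Let $\theta,\mu\in(0,1)$, $\theta<K\mu$ and $c\in[0,1]$. Then*
$$\mathfrak R_T(\mathcal R(\theta,\mu,c))=\begin{cases}\tilde\Theta(\sqrt T)&\text{if }\mu<\min\{\theta,1/2\},\\ \Theta(T^{2/3})&\text{if }\theta=\mu=c<1/2,\\ \Theta(T)&\text{otherwise.}\end{cases}$$

The next family allows nearly homogeneous states, provided their value approaches $c$ as their spread vanishes.

**Corollary 5.4.** *Let $0<c<\mu<1/2$, $A\ge1$ and $\beta>0$. Define*
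$$\mathcal R_\beta=\{u:\ \bar u\le\mu,\ |\max u-c|\le A\,\mathrm{sp}(u)^\beta\}.$$
*Then $\mathfrak R_T(\mathcal R_\beta)$ is $\Theta(T^{2/(2+\beta)})$ for $\beta\le1$ and $\Theta(T^{(\beta+1)/(2\beta+1)})$ for $\beta\ge1$.*

Finally, we let the size of the problem grow.

**Theorem 5.5.** *Let $c<\theta\le K\mu$ and $\mu<\min\{\theta,1/2\}$. For all integers $S\ge7$, $B\ge1$ and $T\ge1024B$, there is a problem over $\mathcal R(\theta,\mu,c)$ with at most $S$ states, known transitions, i.i.d. contexts and $d\le2B\log(SKT)$ whose minimax regret is*
$$\Omega\Big((\theta-c)\min\big\{T,\ \rho^{-1}\sqrt{\theta SKBT}\big\}\Big).$$
*The constant is universal. If $B\ge S$, the same bound less $1$ holds with a product decoder class and $d=O(B\log^2(SKT))$.*

Hence Corollary 4.2, capped at $T$, is tight in $S$, $K$, $T$, $d$ and $\rho$ up to logarithms when $\theta-c=\Omega(1)$, $\zeta=\Omega(\rho)$ and $d\ge S$.

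## 6 Conclusion and Future Works

We characterized the pointwise reward assumptions under which IGL in contextual MDPs is learnable, together with the optimal regret exponent above $1/2$. Three questions remain open here: whether regression oracles suffice for these rates, whether the term $S\sqrt{KT}$ and the dependence on $\zeta$ can be improved, and how the modulus changes when feedback also arrives at intermediate steps.

## A Omitted Details in Section 3

**Proof of Lemma 3.1.** Write $Q_0,Q_1$ and $Q'_0,Q'_1$ for the components of $P$ and $P'$.

(i) The two components have disjoint supports, so $\mathrm{TV}(P_a,P_b)=|u_a-u_b|$ and $\mathrm{TV}(P'_a,P'_b)=|v_a-v_b|$. Apply the triangle inequality and $\mathrm{TV}\le D$.

(ii) Let $a$ maximize and $b$ minimize $u$. If $v_a<v_b$, flip the second bit in every distribution. This preserves $\mathcal C_1(u)$ and all $D_k$, and it replaces $v$ by $\mathbf 1-v$. So we may assume $P'\in\mathcal C_2(\tilde v)$ with $\tilde v_a\ge\tilde v_b$.

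Put $m_1=Q_1(10)$, $m_0=Q_0(01)$ and $E_k(z)=\big|\sqrt{P_k(z)}-\sqrt{P'_k(z)}\big|$. We have $P_k(10)=u_km_1$ and $P'_a(10)\le P'_b(10)$. Therefore
$$\tfrac12\sqrt{m_1}\,\mathrm{sp}(u)\le\sqrt{m_1}\big(\sqrt{u_a}-\sqrt{u_b}\big)\le E_a(10)+E_b(10).$$
Similarly, $P_k(01)=(1-u_k)m_0$ and $P'_a(01)\ge P'_b(01)$ give $\frac12\sqrt{m_0}\,\mathrm{sp}(u)\le E_a(01)+E_b(01)$. Squaring and adding yields
$$(m_0+m_1)\,\mathrm{sp}(u)^2\le8(D_a^2+D_b^2).$$
The second bit equals $1$ with probability $(1-m_1)u_k+m_0(1-u_k)$ under $P_k$, and with probability $\tilde v_k$ under $P'_k$. These differ by at most $D_k$. ∎

**Proof of Lemma 3.2.** For $x,x'\ge0$,
$$\min_{t\in[1/2,2]}(x/t+x't)\le x+x'-\tfrac12\big(\sqrt x-\sqrt{x'}\big)^2.$$
To see this, take $t=\sqrt{x/x'}$ when it lies in the interval. If $\sqrt x\ge2\sqrt{x'}$, take $t=2$; the slack is then $\sqrt{xx'}-\frac32x'\ge0$. The remaining case is symmetric.

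Consider $\mathbb E_{w,P}e^{-\lambda}+\mathbb E_{w,P'}e^{\lambda}$ on the cube $\|\lambda\|_\infty\le\log2$. It is convex in $\lambda$ and affine in $(P,P')$. By the display, its minimum over $\lambda$ is at most $2-I_w/2$ for each $(P,P')$. The minimax theorem gives one $\lambda$ with $A+A'\le2-I_w/2$, where
$$A=\max_P\mathbb E_{w,P}e^{-\lambda},\qquad A'=\max_{P'}\mathbb E_{w,P'}e^{\lambda}.$$
Each maximum is attained at one of four extreme choices of components, so minimizing $A+A'$ is an explicit convex program. Adding $\frac12\log(A/A')$ to $\lambda$ makes both maxima equal to $\sqrt{AA'}\le1-I_w/4$. ∎

**Proof of Lemma 3.3.** Since $\frac2{1+e^{-\lambda}}+\frac2{1+e^{\lambda}}=2$ and $\lambda_t$ is antisymmetric, the weights in (2) sum to one.

Let $\psi^\star=(f^\star,\phi^\star)$, and let $\mathbb E_t$ condition on the past, $x_t$ and $s=s_{t,H}$. Put $w=\pi_t(\cdot|s)$ and $u=f^\star(x_t,s,\cdot)$. When $\psi^\star$ is compared with $\psi=(f,\phi)$, the law of the bit pair lies in $\mathcal C_1(u)$ or $\mathcal C_2(u)$, according to their order. In either case Lemma 3.2 gives
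$$\mathbb E_te^{-\lambda_t(\psi^\star,\psi)}\le1-\tfrac14I_w(u,f(x_t,s,\cdot)).$$
This also holds for $\psi=\psi^\star$, because $I_w(u,u)=0$. Applying Jensen's inequality twice,
$$\mathbb E_t\log\frac{\nu'_{t+1}(\psi^\star)}{\nu_t(\psi^\star)}\ge-\sum_\psi\nu_t(\psi)\log\frac{1+\mathbb E_te^{-\lambda_t(\psi^\star,\psi)}}2\ge\frac{\bar I_t(s)}8.$$
Assumption 2.3 gives $\nu_t(\psi^\star)\ge\nu'_t(\psi^\star)$. Now sum over $t$, using $\nu'_1(\psi^\star)=e^{-d}$ and $\nu'_{T+1}(\psi^\star)\le1$. ∎

## B Omitted Details in Section 4

### B.1 Estimation Error at One State

Define the gap-discounted error
$$\delta(u,v)=\max_a\big(|u_a-v_a|-\tfrac12g_a(u)\big)\in[0,1].$$

**Lemma B.1.** *Let $u,v\in\mathcal R$ with $\delta=\delta(u,v)>4\varepsilon$, and let $w_a=1/(\delta+g_a(u))$. Then $I_w(u,v)\ge\delta/(20\Lambda)$.*

*Proof.* Write $g_a=g_a(u)$. Suppose first that $\Delta\ge\delta/4$. Then $\Delta>\varepsilon$ and $\delta+g_a\le5\Delta_a$ for all $a$. Hence
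$$I_w\ge I/5\ge\Delta/(5\Lambda)\ge\delta/(20\Lambda).$$

Now suppose $\Delta_b<\delta/4$ for some $b$. Let $a$ attain $\delta$, and let $m=\max\{\max u,\max v\}$, so that $\Delta_b=(m-u_b)+(m-v_b)$. The number $|u_a-u_b|$ is within $m-u_b$ of $m-u_a$, and likewise for $v$. Therefore
$$\big||u_a-u_b|-|v_a-v_b|\big|\ge|u_a-v_a|-\Delta_b\ge X,\qquad X:=\tfrac34\delta+\tfrac12g_a.$$
In particular $a\ne b$. Apply Lemma 3.1(i) to a pair $(P,P')$ attaining $I_w$. By Cauchy–Schwarz and $g_b<\delta/4$,
$$X^2\le(D_a+D_b)^2\le(2\delta+g_a+g_b)I_w\le3XI_w.$$
So $I_w\ge\delta/4$, which suffices because $\Lambda\ge1$. ∎

### B.2 Planning in One Episode

Fix an episode, and drop $t$ and $x_t$ from the notation. Let $\pi^\star$ be an optimal policy that is greedy at every terminal state, and let $q^\star$ be its occupancy measure under $\hat P$. Put
$$\Gamma=\sum_{s\text{ reachable}}\sum_a\frac{q^\star(s,a)}{\hat q(s,a)},\qquad\chi(s)=\min\{1,\,160\Lambda\bar I(s)\}.$$

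**Lemma B.2.** *For any layered kernel $\hat P$ whose rows sum to at most one,*
$$\mathcal L(\hat q;f^\star)-\mathcal L(q^\star;f^\star)+\frac\Gamma{2\gamma}\le32\varepsilon+\frac{5SK}{2\gamma}+8\gamma\sum_{s\in\mathcal S_H}\hat q(s)\chi(s).$$

*Proof.* The barrier makes $\hat q$ positive on all reachable state–action pairs. First-order optimality in the direction of $q^\star$ gives
$$\mathcal L(\hat q;\hat f)-\mathcal L(q^\star;\hat f)+\Gamma/\gamma\le SK/\gamma.\tag{5}$$
From now on, $s$ ranges over reachable terminal states. Mass can be moved freely between the actions at $s$, so there is $\eta_s>0$ with
$$\frac1{\gamma\hat q(s,a)}=\eta_s+\hat g_{s,a},\qquad\hat g_{s,a}:=g_a(\hat f(s,\cdot)).\tag{6}$$
Let $u_s=f^\star(s,\cdot)$, $g_{s,a}=g_a(u_s)$ and $\bar\delta_s=\mathbb E_\nu\,\delta(u_s,f(s,\cdot))$. Then
$$|\hat f(s,a)-f^\star(s,a)|\le\bar\delta_s+\tfrac12g_{s,a}.$$
It follows that $|\max\hat f(s,\cdot)-\max u_s|\le\bar\delta_s$, and hence
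$$\tfrac12g_{s,a}-2\bar\delta_s\le\hat g_{s,a}\le\tfrac32g_{s,a}+2\bar\delta_s.\tag{7}$$

Call $s$ *active* if $\bar\delta_s>\max\{8\varepsilon,\eta_s/2\}$, and put $Z=\sum_{s\text{ active}}\bar\delta_s$. By (7) and then (6),
$$\sum_{s,a}\hat q\,(\hat f-f^\star)\le\sum_{s,a}\hat q(s,a)(3\bar\delta_s+\hat g_{s,a})\le24\varepsilon+3Z+\frac{3SK}{2\gamma}.$$
At terminal states, $q^\star$ uses only actions with $g_{s,a}=0$. Also $\eta_s\le1/(\gamma\hat q(s,a))$ for all $a$. Hence
$$\sum_{s,a}q^\star(f^\star-\hat f)\le\sum_sq^\star(s)\bar\delta_s\le8\varepsilon+Z+\frac\Gamma{2\gamma}.$$
Adding these two bounds to (5) proves the lemma with $4Z$ as its last term. It remains to show that $\bar\delta_s\le2\gamma\hat q(s)\chi(s)$ for active $s$.

Take $f$ in the support of $\nu$ with $\delta:=\delta(u_s,f(s,\cdot))\ge\bar\delta_s/2$. Then $\delta>4\varepsilon$, and (7) gives
$$\eta_s+\hat g_{s,a}\le4\bar\delta_s+\tfrac32g_{s,a}\le8(\delta+g_{s,a}).$$
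By (6), homogeneity of $I_w$, and Lemma B.1,
$$\gamma\hat q(s)\,I_{\pi(\cdot|s)}(u_s,f(s,\cdot))\ge\frac{\delta}{160\Lambda}.$$
Such $f$ contribute at least $\bar\delta_s/2$ to the mean $\bar\delta_s$. Averaging over $\nu$ therefore gives $\bar\delta_s\le320\Lambda\gamma\hat q(s)\bar I(s)$.

Finally, (6) at an action with $\hat g_{s,a}=0$ gives $\gamma\hat q(s)\ge1/\eta_s>1/(2\bar\delta_s)\ge\bar\delta_s/2$. These two bounds prove the claim. ∎

### B.3 Proof of Theorem 4.1

Let $q_t$ be the occupancy measure of $\pi_t$ under the true kernel. By Lemma 3.3,
$$\mathbb E\sum_t\sum_{s\in\mathcal S_H}q_t(s)\chi_t(s)\le1280\Lambda d.\tag{8}$$

**Part (a).** Chernoff's bound, $D^2\le\mathrm{KL}$ and a union bound show that, with probability at least $1-1/T$,
$$\Big|\sqrt{\bar P_t(s'|s,a)}-\sqrt{\mathcal P(s'|s,a)}\Big|\le\sqrt{\iota/N_t(s,a)}$$
for all $t,s,a,s'$ with $N_t(s,a)\ge1$. Episodes in which this fails add at most $1$ to the regret.

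In any other episode, $\hat P_t\le\mathcal P$ and $\mathcal P-\hat P_t\le4\sqrt{\mathcal P\iota/(N_t\vee1)}$ entrywise. For $s\in\mathcal S_h$, Cauchy–Schwarz then gives
$$b_t(s,a):=1-\sum_{s'}\hat P_t(s'|s,a)\le4\sqrt{\frac{|\mathcal S_{h+1}|\,\iota}{N_t(s,a)\vee1}}.$$
The occupancy measure of any policy under $\hat P_t$ is at most its true one. This has three consequences:
$$\hat q_t\le q_t,\qquad\mathcal L(q^\star;f^\star)\le1-V^\star(x_t),\qquad1-V^{\pi_t}(x_t)\le\mathcal L(\hat q_t;f^\star)+1-\sum_{s\in\mathcal S_H}\hat q_t(s).$$
The missing mass $1-\sum_{s\in\mathcal S_H}\hat q_t(s)$ equals $\sum_{s\notin\mathcal S_H,a}\hat q_tb_t$. So Lemma B.2 yields
$$V^\star(x_t)-V^{\pi_t}(x_t)\le32\varepsilon+\frac{5SK}{2\gamma}+8\gamma\sum_{s\in\mathcal S_H}q_t(s)\chi_t(s)+\sum_{s\notin\mathcal S_H,a}q_t(s,a)b_t(s,a).$$
In each layer, $\sum_t(N_t(s_{t,h},a_{t,h})\vee1)^{-1/2}\le3\sqrt{|\mathcal S_h|KT}$. Moreover $\sum_h\sqrt{|\mathcal S_h||\mathcal S_{h+1}|}\le S$. Together with (8), this gives
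$$\mathrm{Reg}\le32\varepsilon T+\frac{5SKT}{2\gamma}+10240\,\gamma\Lambda d+12S\sqrt{KT\iota}+1.$$
The choice of $\gamma$ proves (a).

**Part (b).** Fix an episode. Let $k$ be the KL divergence of the true trajectory law of $\pi_t$ from its law under $\hat P_t$. Summed over episodes, $k$ has expectation at most $R_{\log}$. Hats will denote expectations and values under $\hat P_t$, with reward $f^\star$.

Since $x'\le2x+2(\sqrt{x'}-\sqrt x)^2$, every function $G$ of the trajectory with values in $[0,1]$ satisfies
$$\hat{\mathbb E}G\le2\,\mathbb EG+2k.\tag{9}$$
Let $\xi(s,a)$ be the total variation distance between the two kernels at $(s,a)$. Pinsker's inequality and the chain rule give $\sum q_t\xi^2\le k/2$. Applying (9) to $\frac1H\sum_{h<H}\xi(s_h,a_h)^2$ then gives $\sum\hat q\,\xi^2\le3Hk$.

Telescoping the true value function of $\pi^\star$ along $\hat P_t$, and then using the AM–GM inequality with $q^\star\le1$, we obtain
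$$V^\star-\hat V^{\pi^\star}\le\sum q^\star\xi\le\frac\Gamma{2\gamma}+\frac\gamma2\sum\hat q\,\xi^2\le\frac\Gamma{2\gamma}+\frac32\gamma Hk.$$
Also $\hat V^{\pi_t}-V^{\pi_t}\le\sqrt k\le\frac1{4\gamma}+\gamma k$. The remaining difference is $\hat V^{\pi^\star}-\hat V^{\pi_t}=\mathcal L(\hat q;f^\star)-\mathcal L(q^\star;f^\star)$. We bound it by Lemma B.2 and apply (9) to $\chi$. The terms in $\Gamma$ cancel, leaving
$$V^\star-V^{\pi_t}\le32\varepsilon+\frac{3SK}\gamma+16\gamma\sum_{s\in\mathcal S_H}q_t(s)\chi_t(s)+19\gamma Hk.$$
Sum over episodes and use (8). ∎

### B.4 Proof of Corollary 4.2

**Lemma B.3.** *Suppose $\bar u,\bar v\le\frac12-\zeta$ with $\zeta>0$, and $\Delta>0$. Let $\ell=|\max u-\max v|$ and $\sigma=\max\{\mathrm{sp}(u),\mathrm{sp}(v)\}$, and assume $\sigma>0$. Then*
$$\frac\Delta I\le\frac3{\zeta^2}+\frac{\ell+2\sigma}{\sigma^2}\Big(16+\frac{8\Delta}\zeta\Big).$$
*If in addition $\Delta\ge4\ell$, then $\Delta/I\le30/\zeta^2$.*

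*Proof.* By symmetry, assume $\mathrm{sp}(u)=\sigma$. Put $C=\ell+2\sigma$, so that $\Delta_a\le C\le3$ for all $a$. A pair $(P,P')$ attaining $I$ satisfies $D_a^2\le\Delta_aI$ and $\sum_aD_a^2\le CI$. Lemma 3.1(ii) gives
$$m:=m_0+m_1\le8CI/\sigma^2,\qquad|\tilde v_a-u_a|\le D_a+m.$$

*Case 1: $m\ge\zeta$.* Then $\Delta/I\le8C\Delta/(\zeta\sigma^2)$. If $\Delta\ge4\ell$, then $\ell\le C/4$, so $\Delta\le C\le8\sigma/3$. In that case $\Delta/I\le57/\zeta\le30/\zeta^2$.

*Case 2: $m<\zeta$ and $\tilde v=\mathbf 1-v$.* Averaging over actions gives $2\zeta\le1-\bar v-\bar u\le\sqrt{CI}+\zeta$. So $I\ge\zeta^2/3$, and $\Delta/I\le3/\zeta^2$.

*Case 3: $m<\zeta$ and $\tilde v=v$.* With $k$ as in (1),
$$\Delta_k\le\sqrt{\Delta_kI}+m\le\tfrac12\Delta_k+\tfrac12I+m.$$
Hence $\Delta\le I+2m$ and $\Delta/I\le1+16C/\sigma^2$, which gives the first claim.

For the second claim, let $a$ maximize $u$ and $b$ maximize $v$. If $a=b$, then $\Delta\le\ell$, which is incompatible with $\Delta>0$ and $\Delta\ge4\ell$. So $a\ne b$. Subtracting the relations of Lemma 3.1(ii) at $a$ and $b$ gives
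$$g_a(v)+(1-m)g_b(u)\le D_a+D_b.$$
Let $X=\Delta_a+\Delta_b=2\ell+g_a(v)+g_b(u)$. Since $m<1/2$, Cauchy–Schwarz gives
$$X\le2\ell+2\sqrt{XI}\le2\ell+X/2+2I.$$
Thus $\Delta\le X/2\le2\ell+2I$. With $\Delta\ge4\ell$, this gives $\Delta/I\le4$. ∎

Let $\theta\ge\mu$ and $\mu<1/2$, and let $u,v$ be heterogeneous with $\Delta>0$. We have $\min u\le\mu\le\max v$, and the same with $u,v$ exchanged. So $\ell\le\sigma$ and $\Delta\le3\sigma$. Lemma B.3 gives
$$\Delta/I\le3\zeta^{-2}+72\zeta^{-1}+48\sigma^{-1},\qquad\sigma\ge\max\{\rho,\Delta/3\}.\tag{10}$$
If $u$ is heterogeneous and $v=c\mathbf 1$, apply Lemma 3.1(i) to a best action $a$ and a worst action $b$ of $u$. Since $\Delta_a,\Delta_b\le2$, we get $\rho\le D_a+D_b\le2\sqrt I$. So $\Delta/I\le4/\rho^2$. This and (10) prove the corollary. ∎

## C Omitted Details in Section 5

We use a standard adaptive form of Hellinger subadditivity.

**Lemma C.1.** *Consider two instances with the same contexts and transitions. Let $D_t$ be the Hellinger distance between their laws of $y_t$, given everything observed before $y_t$. Fix $\alpha\in(0,1]$. Cut the history just before the first $y_t$ for which $\sum_{j\le t}D_j^2>\alpha$, if there is one. Under any algorithm, the two laws of the cut history are within total variation $\sqrt\alpha$.*

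*Proof.* Consider a prefix whose observed feedback has used $\alpha'\le\alpha$ of the budget. We claim that the laws of its continuation have affinity $\sum\sqrt{PP'}\ge1-(\alpha-\alpha')/2$. This follows by backward induction. At the end of the history the affinity is $1$. Steps other than feedback have the same law in both instances. A feedback step multiplies the inductive bound by $1-D_t^2/2$, and $(1-x)(1-x')\ge1-x-x'$ for $x,x'\ge0$. The empty prefix now gives $D^2\le\alpha$. ∎

In both lower bounds, we assign each episode a nonnegative *charge* whose expectation is at most its expected regret.

### C.1 Proof of Lemma 5.1

Assume $\ell=\max v-\max u\ge0$, and let $(P,P')$ attain $I$. There are three terminal states.

- The *test state* has profile $u$ and feedback law $P$ in the first instance, decoded by the first bit. In the second instance it has profile $v$ and feedback law $P'$, decoded by the second bit.
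- Two *reference states* have profiles $u$ and $v$ in both instances. They emit $(r,r)$.

Thus $S=4$ and $|\mathcal F|=|\Phi|=2$.

If $\ell\ge\Delta/2$, action $1$ at the start state leads to the test state, and the other actions lead to a uniformly random reference state. The optimal values are $\max u+\ell/2$ and $\max v$. Playing $a$ at the test state is charged $\ell/2+g_a(u)$ in the first instance and $g_a(v)$ in the second. Choosing the reference states is charged $0$ and $\ell/2$.

If $\ell<\Delta/2$, all actions lead to the test state, and the charges are $g_a(u)$ and $g_a(v)$.

In both cases, the two charges of any episode sum to at least $\Delta/4$. When $a$ is played at the test state, they sum to at least $\Delta_a/2$. Since $D^2(P_a,P'_a)\le\Delta_aI$, each $D_t^2$ is at most $2I$ times the sum of the two charges.

Let $W=\min\{T\Delta/4,1/(8I)\}$, and let $t_0\le T$ be the first episode at which the combined cumulative charge reaches $W$. Then $\sum_{t<t_0}D_t^2\le1/4$. Let $E$ be the event that the first instance has been charged at least $W/2$ through episode $t_0$. On $E^c$, the second instance has been charged at least $W/2$.

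The event $E$ is determined before $y_{t_0}$, so Lemma C.1 gives $\Pr_1(E)+\Pr_2(E^c)\ge1/2$. The two regrets therefore sum to at least $W/4$, and one of them is at least $W/8$. ∎

### C.2 Proof of Theorem 5.2

(a) The function $I_{\mathbf 1}$ is continuous, being the minimum of a continuous function over a fixed compact set of components. The function $\Delta$ is also continuous. When $\Delta>0$, we have $I_{\mathbf 1}/2\le I\le I_{\mathbf 1}/\Delta$.

By Lemma 3.1(ii) and symmetry, $I_{\mathbf 1}(u,v)=0$ forces $u$ and $v$ to be equal or confusable. Suppose the closure of $\mathcal R$ has no confusable pair, and fix $\varepsilon>0$. Since $\Delta(u,u)=0$, the function $I_{\mathbf 1}$ is positive on the compact set of pairs in the closure with $\Delta\ge\varepsilon$. Hence $\Lambda(\varepsilon)<\infty$, and Theorem 4.1(a) gives $\limsup_T\mathfrak R_T/T=O(\varepsilon)$. Now let $\varepsilon\to0$.

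Conversely, every confusable pair has $I_{\mathbf 1}=0$. For two constants, use two independent bits. For $v=\mathbf 1-u$, use the pair $(r,1-r)$. A confusable pair also has $\Delta>0$. In the first case $\Delta=|u_1-v_1|$, and in the second $\Delta=2\max\{\max u,1-\min u\}-1$.

If such a pair lies in the closure, then $\mathcal R$ contains pairs with $\Delta$ bounded away from zero and $I$ arbitrarily small. Lemma 5.1 gives linear regret.

(b) Condition (4) gives $\Lambda(\varepsilon)=O(\varepsilon^{1-p})$ for $\varepsilon\in(0,1]$. Theorem 4.1(a) with $\varepsilon=T^{-1/(p+1)}$ then gives regret $O(T^{p/(p+1)}+\sqrt{T\log T})$.

Conversely, suppose $\mathfrak R_T\le CT^{p/(p+1)}$ for all $T$, with $C\ge1$. Given a pair with $\Delta>0$, take $T=\lceil(128C/\Delta)^{p+1}\rceil$. Then $T\Delta/64>CT^{p/(p+1)}$. Lemma 5.1 therefore forces $1/I\le64CT^{p/(p+1)}=O(\Delta^{-p})$. ∎

### C.3 Proofs of Corollaries 5.3 and 5.4

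The rates strictly between $\sqrt T$ and $T$ come from shifting a nearly constant profile.

**Lemma C.2.** *Let $c\in(0,1/2)$, $0<\sigma\le c/2$ and $0<\ell\le1/4$. Put $u=(c,c-\sigma,\dots,c-\sigma)$ and $v=u+\ell\mathbf 1$. Then $\Delta=\ell$ and $I=O(\min\{\sigma^2,\ell\sigma\})$, with a constant depending on $c$ and $K$.*

*Proof.* We have $\Delta_1=\ell$, and $\Delta_a=\ell+2\sigma$ for $a\ne1$. On the symbols $(11,01,00)$, take
$$P_a=\Big(u_a,\ \frac{(1-u_a)\ell}{1-c},\ \frac{(1-u_a)(1-c-\ell)}{1-c}\Big),\qquad P'_a=\Big(\frac{v_ac}{c+\ell},\ \frac{v_a\ell}{c+\ell},\ 1-v_a\Big).$$
Then $P\in\mathcal C_1(u)$, $P'\in\mathcal C_2(v)$ and $P_1=P'_1$. For $a\ne1$,
$$P'_a-P_a=\sigma\ell\Big(\frac1{c+\ell},\ -\frac1{c+\ell}-\frac1{1-c},\ \frac1{1-c}\Big),\qquad P_a\ge\Big(\frac c2,\ \ell,\ \frac14\Big).$$
So $D^2(P_a,P'_a)=O(\ell\sigma^2)$, and $I=O\big(\ell\sigma^2/(\ell+2\sigma)\big)$. ∎

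**Proof of Corollary 5.3.** In the first regime, Corollary 4.2 gives the upper bound. For the lower bound, take $u=(\theta,0,\dots,0)$ and $v=(\theta+\ell,0,\dots,0)$. Both are admissible for small $\ell$, and $\Delta=\ell$. Feedback with two equal bits shows that $I=O(\ell)$. Apply Lemma 5.1 with $\ell=T^{-1/2}$.

In the second regime, $c\mathbf 1$ itself satisfies the heterogeneous conditions. So (10) applies to all pairs and gives $\Delta/I=O(1/\Delta)$, which is (4) with $p=2$. For the lower bound, the pair of Lemma C.2 with $\sigma=2\ell$ is admissible and has $I=O(\ell^2)$. Take $\ell=T^{-1/3}$.

In each remaining case there is a confusable pair:

- If $\mu\ge1/2$, take $u=(1,0,\frac12,\dots,\frac12)$ and $\mathbf 1-u$.
- If $\theta<\mu$, take $\theta\mathbf 1$ and $\mu\mathbf 1$.
- If $\theta=\mu\ne c$, take $\theta\mathbf 1$ and $c\mathbf 1$. ∎

**Proof of Corollary 5.4.** Put $p=\max\{2/\beta,\,1+1/\beta\}$, so that the claimed exponent is $p/(p+1)$. Take $u,v\in\mathcal R_\beta$ with $\Delta>0$, and use the notation of Lemma B.3. Then $\ell\le2A\sigma^\beta$, and so $\sigma>0$.

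If $\Delta\ge4\ell$, Lemma B.3 gives $\Delta/I=O(1)$. Otherwise $\sigma=\Omega(\Delta^{1/\beta})$, and it gives
$$\Delta/I=O\big(\sigma^{\min\{\beta,1\}-2}\big)=O(\Delta^{1-p}).$$
So (4) holds. For the lower bound, use Lemma C.2 with $\ell=\sigma^\beta$. For small $\sigma$ this pair is admissible and has $I=O(\ell^p)$. Apply Lemma 5.1 with $\ell=T^{-1/(p+1)}$. ∎

### C.4 Proof of Theorem 5.5

**Profiles.** Put $\ell=\theta-c$ and $\mu'=\mu-\rho/(K-1)\ge0$. Let $v^j$ equal $\theta$ at action $j$ and $\mu'$ elsewhere. Its mean is $\mu$, so it is admissible. Since $\theta-\mu'\le2\rho$ and $1-\mu'\ge1/2$,
$$\kappa:=D^2(\mathrm{Ber}(\theta),\mathrm{Ber}(\mu'))\le\min\{2,\,12\rho^2/\theta\}.$$

**States.** Let $S'\ge2$ be the largest power of two with $4S'-1\le S$, so that $S'>S/8$. The states form a complete binary tree with $2S'$ leaves.

- At the root and in its left subtree, action $1$ moves left and the other actions move right. The $S'$ leaves of the left subtree are the *test leaves*.
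- In the right subtree, every move is uniformly random. Half of its leaves have profile $c\mathbf 1$ and half have profile $v^1$, and all emit $(r,r)$. This subtree has optimal value $c+\ell/2$.

**Instances.** Contexts are uniform on $[B]\times[n]$, where $n=\lceil\sqrt{\kappa T/(BS'K)}\rceil$. Since $n\le2\sqrt{T/B}$, each context occurs $\tau=T/(Bn)\ge16$ times in expectation.

By default, a test leaf has profile $c\mathbf 1$. It emits independent bits with laws $\mathrm{Ber}(c)$ and $\mathrm{Ber}(\mu')$, and the first bit is the reward.

Each block $b\in[B]$ has a parameter $\omega_b$, which is either $0$ or a triple $(i,s,j)\in[n]\times[S']\times[K]$. A triple modifies test leaf $s$ in context $(b,i)$. There the second bit has law $\mathrm{Ber}(v^j_a)$ under action $a$, and it is the reward. The resulting classes $\mathcal F$ and $\Phi$ each have size at most $(nS'K+1)^B\le(SKT)^B$.

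Draw the $\omega_b$ independently, equal to $0$ with probability $1/2$ and otherwise uniform. Charge an episode that ends at a test leaf $V^\star(x_t)-f^\star(x_t,s_{t,H},a_{t,H})$. Charge an episode in the right subtree $V^\star(x_t)-c-\ell/2$.

**One block.** Fix $b$ and the parameters of the other blocks. Let $R_0$ be the expected charge in block $b$ when $\omega_b=0$. In that instance, each visit to a test leaf in block $b$ is charged $\ell/2$.

For $\omega=(i,s,j)$, let $N_\omega$ count the visits to $s$ in context $(b,i)$, and let $N'_\omega$ count those that use action $j$. Averaging over $\omega$,
$$\operatorname{avg}_\omega\mathbb E_0N_\omega\le\frac{2R_0}{\ell nS'},\qquad\operatorname{avg}_\omega\mathbb E_0N'_\omega\le\frac{2R_0}{\ell nS'K}.$$
Put $W=\ell\min\{nS'K/(256\kappa),\ \tau/64\}$, and suppose $R_0\le W$. Let $E_\omega$ be the event that all three of the following hold:

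- context $(b,i)$ occurs at least $\tau/2$ times;
- $N_\omega\le\tau/4$;
- $\kappa N'_\omega\le1/16$.

Under $\omega_b=0$, the first condition fails with probability at most $4/\tau\le1/4$, by Chebyshev's inequality. Each of the other two fails with average probability at most $1/8$, by Markov's inequality. Hence $\operatorname{avg}_\omega\Pr_0(E_\omega)\ge1/2$.

Between the instances $0$ and $\omega$, we have $\sum_tD_t^2=\kappa N'_\omega$. So $E_\omega$ is determined by the history cut at $\alpha=1/16$, and Lemma C.1 gives $\operatorname{avg}_\omega\Pr_\omega(E_\omega)\ge1/4$.

On $E_\omega$, at least $\tau/4$ episodes with context $(b,i)$ miss the leaf $s$. Under $\omega$, each of them is charged at least $\ell/2$. The average charge is therefore at least $\ell\tau/32\ge W$. Whether or not $R_0\le W$, block $b$ contributes at least $W/2$ to the Bayes regret.

**Summing the blocks.** By the choice of $n$, the Bayes regret is at least
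$$\frac{BW}2=\Omega\Big(\ell\min\Big\{\frac{BnS'K}\kappa,\frac Tn\Big\}\Big)=\Omega\Big(\ell\min\Big\{T,\sqrt{\frac{BS'KT}\kappa}\Big\}\Big).$$
Since $\kappa\le12\rho^2/\theta$, this is the stated bound.

**Product classes.** Let $B\ge S$ and $k=\lceil24B/S+\log_2(ST)\rceil$. The number of blocks that modify a given leaf is binomial with mean at most $4B/S\le k/6$. By Chernoff's bound, it exceeds $k$ with probability at most $2^{-k}\le1/(ST)$. Discarding the instances in which this happens at some leaf lowers the bound by at most $1$.

For each test leaf $s$, let $\Phi_s$ consist of the decoders that read the second bit in at most $k$ contexts and the first bit in the rest. Use the first bit at the other leaves. The product class realizes all remaining instances, and
$$\log|\Phi|\le Sk\log(Bn+1)=O(B\log^2(ST)).\qquad∎$$
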